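# A short proof of the local convergence theorem for Newton's method under the weak majorant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George stated a local convergence theorem for Newton's method in Banach spaces under two majorant conditions, with majorant functions whose derivatives are convex and strictly increasing. We derive its convergence, error and uniqueness assertions from one scalar identity, the classical estimate for a Newton step, and a single induction. The printed statement needs two corrections. The majorizing sequence must be the one used in the original proof, and optimality of the radius requires an additional relation between the two functions. We prove optimality under this relation and show that the relation is necessary.

*Keywords:* Newton's method, majorant condition, Banach space, convergence radius.

## 1 Introduction

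Consider the equation

$$G(x)=0, \tag{1.1}$$

where $G:D\to E_2$ is Fréchet differentiable, $E_1,E_2$ are Banach spaces, and $D\subset E_1$ is open. Newton's method is the iteration

$$x_{n+1}=N(x_n),\qquad N(x)=x-G'(x)^{-1}G(x). \tag{1.2}$$

A local convergence theorem gives a ball about a solution $x^*$ from which the iteration converges, together with error bounds.

For a Lipschitz derivative, the classical radius is due to Rheinboldt [9] and to Traub and Woźniakowski [11]. Wang [12] and Wang and Li [13] replaced the Lipschitz constant by a function. Ferreira [5, 6] formulated the theory with a majorant function, and Proinov [8] with gauge functions. Two majorant functions appear in [1, 3]. Our subject is the two-function theorem of Argyros and George [2, Theorem 2.4]. Its proof uses nine auxiliary statements besides two textbook lemmas, and refers to [5] for the linearization bound, uniqueness and optimality.

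**Simplifications**

- $(a_1)$ The scalar analysis reduces to formula (3.1). Monotonicity of the error constant, its upper bound and positivity of the radius can all be read from it.
- $(a_2)$ One chain of inequalities, (4.2), gives existence of the iterates, invariance of the ball, majorization, convergence of both sequences and the quadratic rate.
- $(a_3)$ Uniqueness needs no estimate, because the uniqueness ball in the theorem turns out to equal the convergence ball.

The ingredients are classical. The estimate for one Newton step is the usual one [5, 12]. The integral behind (3.1) is Wang's $\int_0^s tL(t)\,dt$ with $L=h''$; see [12] and [6, Theorem 14]. The example proving optimality is a truncation of the two-cycle example of [5, 12], also given in [7, Lemma 10]. Our contributions are the shorter route through these ingredients and an exact criterion for the optimality assertion, which is false as printed in [2].

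Section 2 states the theorem and the corrections. Sections 3 and 4 contain the whole proof. Section 5, on which the proof does not depend, shows that the corrections are unavoidable.

## 2 Preliminaries

We write $U(z,r)$ for the open ball with center $z$ and radius $r$. Only two results are quoted.

**Lemma 2.1** (Banach's lemma; see [6, Lemma 1]). *A bounded linear operator $T$ on a Banach space with $\|T-I\|<1$ is invertible, and $\|T^{-1}\|\le 1/(1-\|T-I\|)$.*

**Lemma 2.2** (Mean value inequality [4, §8.5]). *If $f$ is a differentiable map from $[a,b]$ to a Banach space and $\|f'\|\le g$ with $g$ continuous, then $\|f(b)-f(a)\|\le\int_a^b g$.*

Fix a solution $x^*$ of (1.1), an invertible bounded linear operator $M:E_1\to E_2$, and $R>0$. Put $\bar\rho=\sup\{s\in[0,R):U(x^*,s)\subset D\}$.

**Definition 2.1.** The *weak majorant condition* involves two $C^2$ functions $h_0:[0,R)\to\mathbb R$ and $h:[0,\rho)\to\mathbb R$, where

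$$\rho=\sup\{s\in[0,\bar\rho):h_0'(s)<0\}.$$

It requires the following.

- **(H1)** $h_0(0)=h(0)=0$, $h_0'(0)=h'(0)=-1$, and $h_0',h'$ are convex and strictly increasing.
- **(H2)** For $y\in U(x^*,\bar\rho)$,
$$\|M^{-1}(G'(y)-M)\|\le 1+h_0'(\|y-x^*\|).$$
- **(H3)** For $y\in U(x^*,\rho)$ and $\theta\in[0,1]$,
$$\|M^{-1}(G'(y)-G'(x^*+\theta(y-x^*)))\|\le h'(\|y-x^*\|)-h'(\theta\|y-x^*\|).$$

**Definition 2.2.** The radius and the majorizing sequence are

$$\rho^*=\sup\Big\{s\in(0,\rho):\frac{h(s)-sh'(s)}{s\,h_0'(s)}<1\Big\}, \tag{2.1}$$

$$s_0=\|x_0-x^*\|,\qquad s_{n+1}=\left|\frac{s_nh'(s_n)-h(s_n)}{h_0'(s_n)}\right|\quad(n\ge0). \tag{2.2}$$

Note that $\rho>0$, and that $h_0'$ and $h_0$ are negative on $(0,\rho)$. The parameters of [2, Definition 2.4] are therefore $c_1=\rho$, $c_2=\rho^*$, and

$$c_3=\sup\{s\in(0,c_2):h_0(s)<0\}=\rho^*,\qquad c_4=\min\{\rho,c_3\}=\rho^*.$$

Given $\bar\rho,h_0,h$, call an operator *admissible* if it satisfies the assumptions above with these data. A number $r\le\bar\rho$ is a *convergence radius* if, for every admissible operator, (1.2) is well defined and converges to $x^*$ from every point of $U(x^*,r)$. This is the sense of optimality in [5], on which [2] relies.

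**Theorem 2.3.** *Assume (H1)–(H3). Then $\rho^*>0$, and the following hold for $x_0\in U(x^*,\rho^*)\setminus\{x^*\}$.*

(i) *The sequence $\{s_n\}$ lies in $(0,\rho^*)$ and decreases strictly to zero, and $\{s_{n+1}/s_n^2\}$ is strictly decreasing.*

(ii) *The iterates $x_n$ are well defined, lie in $U(x^*,\rho^*)$, and converge Q-quadratically to $x^*$. For all $n\ge0$,*

$$\|x_n-x^*\|\le s_n,\qquad \|x_{n+1}-x^*\|\le\frac{s_{n+1}}{s_n^2}\|x_n-x^*\|^2,\qquad \frac{s_{n+1}}{s_n^2}\le\frac{h''(s_0)}{2|h_0'(s_0)|}.$$

(iii) *The point $x^*$ is the only solution of (1.1) in $U(x^*,c_4)$. Moreover, suppose that $\alpha\in(0,\rho)$ satisfies*

$$\frac{h(\alpha)}{\alpha h_0'(\alpha)}-1=1 \tag{2.3}$$

*and*

$$h'\le h_0'\ \text{ on }[0,\alpha],\qquad h'(\alpha)=h_0'(\alpha). \tag{2.4}$$

*Then $\rho^*=\alpha$, and this is the largest convergence radius.*

**Remark 2.4.** The statement corrects [2, Theorem 2.4] in two places.

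(a) The paper [2] defines $s_1$ in two incompatible ways. Its formula (3.10), used in its proof, is our (2.2). Its formula (2.2) has $h_0$ in place of $h$ in the first step. With that choice, both (i) and (ii) can fail (Example 5.1).

(b) Condition (2.4) is absent from [2]. It is automatic when $h_0=h$, but without it the optimality assertion is false (Example 5.2). Proposition 5.3 shows that the optimality conclusion implies both (2.3) and (2.4). Thus (iii) covers every case in which that conclusion is true.

We have also repaired two misprints: [2] has $E_1$ for $D$ in the definition of $\bar\rho$, and places the $-1$ of (2.3) in the denominator. Finally, [2] invokes a condition (A5) that it never states. We need no such condition.

## 3 The properties of the majorant functions

For $0\le s<\rho$, define

$$q(s)=\frac1{|h_0'(s)|}\int_0^1\theta\,h''(\theta s)\,d\theta. \tag{3.1}$$

**Lemma 3.1.** *Under (H1), the function $q$ is strictly increasing and is positive for $s>0$. It satisfies*

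$$s^2q(s)=\frac{sh'(s)-h(s)}{|h_0'(s)|},\qquad q(s)\le\frac{h''(s)}{2|h_0'(s)|}. \tag{3.2}$$

*Proof.* The identity is $sh'(s)-h(s)=\int_0^s th''(t)\,dt$ with $t=\theta s$. Since $h'$ is convex and strictly increasing, $h''$ is nondecreasing and is positive on $(0,\rho)$. So the integral in (3.1) is nondecreasing in $s$, positive for $s>0$, and at most $h''(s)/2$. The factor $1/|h_0'|$ is strictly increasing. ∎

The quotient in (2.1) is thus $sq(s)$, which increases strictly from $0$. Hence

$$\rho^*>0,\qquad sq(s)<1\ \text{ for }0\le s<\rho^*, \tag{3.3}$$

and the recursion (2.2) reads $s_{n+1}=q(s_n)s_n^2$.

## 4 Local analysis

Replacing $G$ by $x\mapsto M^{-1}G(x^*+x)$ preserves the hypotheses and only translates the Newton iterates. We therefore assume from now on that $x^*=0$ and $M=I$.

**Lemma 4.1.** *Under (H1)–(H3), if $s=\|x\|<\rho$, then $N(x)$ is defined and $\|N(x)\|\le q(s)s^2$.*

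*Proof.* By (H2) and Lemma 2.1, $G'(x)$ is invertible and $\|G'(x)^{-1}\|\le1/|h_0'(s)|$. By (H3) and Lemma 2.2, applied to $\theta\mapsto\theta G'(x)x-G(\theta x)$,

$$\|G'(x)x-G(x)\|\le\int_0^1\big(h'(s)-h'(\theta s)\big)s\,d\theta=sh'(s)-h(s). \tag{4.1}$$

Since $N(x)=G'(x)^{-1}(G'(x)x-G(x))$, the claim follows from (3.2). ∎

**Proof of Theorem 2.3.** Put $c=s_0q(s_0)$, so that $c<1$ by (3.3). Suppose that $\|x_n\|\le s_n$ and $0<s_n\le s_0$, as is true for $n=0$. Then $s_{n+1}>0$. By Lemma 4.1 and the monotonicity of $q$, the point $x_{n+1}$ is defined and

$$\|x_{n+1}\|\le q(s_n)\|x_n\|^2\le q(s_n)s_n^2=s_{n+1}\le c\,s_n. \tag{4.2}$$

By induction, (4.2) holds for all $n$, and $\|x_n\|\le s_n\le c^ns_0\to0$. The ratios $s_{n+1}/s_n^2=q(s_n)$ decrease strictly, and they are at most $q(s_0)\le h''(s_0)/(2|h_0'(s_0)|)$. This proves (i) and (ii).

A nonzero solution in $U(0,c_4)=U(0,\rho^*)$ would generate a constant Newton sequence, contradicting (ii). This proves uniqueness.

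Finally, (2.3) and (2.4) give $h(\alpha)=2\alpha h'(\alpha)$ and $\alpha q(\alpha)=1$, so $\rho^*=\alpha$. On $(-\bar\rho,\bar\rho)$, define

$$F(x)=-\int_0^x h'(\min\{|t|,\alpha\})\,dt.$$

This function satisfies (H2) with $M=1$, because (2.4) gives

$$|F'(x)-1|=1+h'(\min\{|x|,\alpha\})\le1+h_0'(|x|).$$

It satisfies (H3) because $|F'(x)-F'(\theta x)|$ is the increase of $h'$ over the part of $[\theta|x|,|x|]$ that lies in $[0,\alpha]$. Now $F$ is odd and equals $-h$ on $[0,\alpha]$. Its Newton map therefore sends $\alpha$ to $\alpha-h(\alpha)/h'(\alpha)=-\alpha$, and sends $-\alpha$ to $\alpha$. So no number greater than $\alpha$ is a convergence radius. ∎

**Remark 4.2.** The larger uniqueness ball of [2, Proposition 4.5] is not part of the theorem, but it also follows at once. Let $0<s=\|x\|<\bar\rho$ and $h_0(s)<0$. Then (H2) and Lemma 2.2, applied to $\theta\mapsto G(\theta x)-\theta x$, give $\|G(x)-x\|\le s+h_0(s)<s$. Hence $G(x)\ne0$.

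**Remark 4.3.** The argument also shortens the earlier proofs in the one-function case $h_0=h$.

- In [2, 5], monotonicity of $q$ comes from a lemma on difference quotients of convex functions. In Wang's approach it comes from a separate comparison of integrals over two intervals; see [13, Lemma 2.2], or the computation in the proof of [10, Theorem 3.1]. In (3.1) the interval is fixed and the integrand is monotone in $s$, so neither step is needed.
- In [2], and in [6], which also allows nonconvex derivatives, convergence of $\{s_n\}$, invariance of the ball and majorization are proved separately. Here all three follow from (4.2).

## 5 Special cases and examples

In the Lipschitz case $h_0(s)=l_0s^2/2-s$ and $h(s)=ls^2/2-s$, with $l_0,l>0$, we obtain

$$q(s)=\frac{l}{2(1-l_0s)},\qquad \rho^*=\min\Big\{\bar\rho,\frac{2}{2l_0+l}\Big\}.$$

Both examples below take $D=(-1,1)$, $R=1$, $l_0=1$ and $l=3/2$. Then $\rho=1$ and $\rho^*=4/7$. These values respect the inequality $l_0\le l$ that [2, Remark 3.5] attributes to (A5).

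**Example 5.1** (The first step). Define $G$ by $G(0)=0$ and

$$G'(x)=1-\min\Big\{|x|,\ \tfrac32\max\{0,|x|-\tfrac1{12}\}\Big\}.$$

It is admissible, since $|G'(x)-1|\le|x|$ and $G'$ is $\frac32$-Lipschitz. At $x_0=1/4$ we have $G(x_0)=11/48$ and $G'(x_0)=3/4$, so $x_1=-1/18$.

Using $h_0$ in place of $h$ in the first step would give $s_1=1/24<|x_1|$, contrary to (ii). It would also give $s_1/s_0^2=2/3<3/4<s_2/s_1^2$, contrary to (i).

**Example 5.2** (Optimality). Equation (2.3) has the solution $\alpha=4/5\in(0,\rho)$, which differs from $\rho^*$. This $\alpha$ is not even a convergence radius: the admissible function $G(x)=x-x|x|/2$ has the Newton cycle $\{2/3,-2/3\}$.

The next result shows that changing equation (2.3) would not remove the need for (2.4).

**Proposition 5.3.** *Assume (H1). If $\alpha=\rho^*<\rho$ is the largest convergence radius, then (2.3) and (2.4) hold.*

*Proof.* By continuity, $\alpha q(\alpha)=1$, so (2.4) implies (2.3). Suppose that (2.4) fails. We shall find a continuous function $\varphi$, depending only on $h_0$ and $h$, such that $\varphi(\alpha)<\alpha$ and

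$$\|N(x)\|\le\varphi(s)$$

for every admissible $G$ and all $s=\|x\|\ge\alpha$ close to $\alpha$. Then, for some $\varepsilon>0$ independent of $G$, one Newton step maps $U(0,\alpha+\varepsilon)$ into $U(0,\alpha)$. By Theorem 2.3(ii), $\alpha+\varepsilon$ is a convergence radius, which is a contradiction.

Condition (H2) gives $G'(0)=I$. So (H3) with $\theta=0$ gives

$$\|G'(y)-I\|\le1+h'(\|y\|)\qquad(\|y\|<\rho). \tag{5.1}$$

Since (2.4) fails, one of the following cases occurs.

*Case 1: $h'(\alpha)<h_0'(\alpha)$.* For $s$ near $\alpha$ we have $h'(s)<0$, and (5.1) gives $\|G'(x)^{-1}\|\le1/|h'(s)|$. By (4.1), we may take

$$\varphi(s)=\frac{sh'(s)-h(s)}{|h'(s)|}.$$

*Case 2: $\delta=h'(a)-h_0'(a)>0$ for some $a\in(0,\alpha)$.* Write $x=su$ with $\|u\|=1$ and $\alpha\le s<\rho$. For $0\le t\le s$, conditions (H3), (H2) and (5.1) give

$$\begin{aligned}
\|G'(su)-G'(tu)\|&\le\|G'(su)-G'(au)\|+\|G'(au)-I\|+\|I-G'(tu)\|\\
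&\le h'(s)-h'(t)-\big[\delta-2(1+h'(t))\big].
\end{aligned}$$

Combining this with (H3), we bound the left side by $h'(s)-h'(t)-g(t)$, where $g(t)=\max\{0,\delta-2(1+h'(t))\}$. Since $g(0)=\delta$, the number $\gamma=\int_0^\alpha g$ is positive. Lemma 2.2, applied to $t\mapsto tG'(x)u-G(tu)$ on $[0,s]$, improves the bound (4.1) by at least $\gamma$. So we may take

$$\varphi(s)=s^2q(s)-\frac{\gamma}{|h_0'(s)|}.$$

In both cases, $\varphi(\alpha)<\alpha^2q(\alpha)=\alpha$. ∎

In particular, when $2/(2l_0+l)<\bar\rho$, this number is the largest convergence radius in the Lipschitz case if and only if $l_0=l$. It is then the classical radius $2/(3l)$ of [9, 11].

## 6 Conclusion

Under (H1)–(H3), the convergence, error and uniqueness assertions all follow from the bound $\|N(x)-x^*\|\le q(s)s^2$, where $s=\|x-x^*\|$ and $q$ is the increasing function (3.1). When $\rho^*<\rho$, the radius $\rho^*$ is optimal exactly when $h'\le h_0'$ on $[0,\rho^*]$ with equality at $\rho^*$. We have not determined the optimal radius in the remaining cases.
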